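# Online Whitening: When Is the Barycentric Innovation the Nearest iid Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

The barycentric innovation of a stationary process is an iid sequence, computed in real time, that stays as close to the process as independence from its past allows. We ask whether it is the closest of all iid sequences that can be computed in real time. In the first part we give a necessary and sufficient condition and solve it for the standard models, with any atomless noise of full support and finite variance. The answer is yes for a nonlinear AR(1) process exactly when its regression function is 1-Lipschitz, for a linear process exactly when its predictor amplifies no frequency, and for GARCH(1,1) exactly when $(\alpha+\beta)^2\le\beta$.

In the second part we compare the best real-time error with the best error attainable when the whole future is known. For Gaussian processes we compute the former and show that it is at most $7/2$ times the latter. For bounded processes it is at most a constant times the cube root of the latter, and this exponent is sharp. The barycentric error satisfies neither bound.

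## 1 Introduction

### 1.1 Background

Let $(x_t)_{t\in\mathbb Z}$ be a real, stationary, square-integrable process and let $\mathcal F_t=\sigma(x_s:s\le t)$. Suppose the law of $x_t$ given $\mathcal F_{t-1}$ is atomless, with quantile function $Q_t$. Then $x_t=Q_t(U_t)$, where the Rosenblatt variable $U_t$ is uniform, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$ [12]. Almarza [1] studies the problem

$$V=\min_{y_t}\mathbb E[(x_t-y_t)^2]\quad\text{s.t. } y_t\perp\!\!\!\perp\mathcal F_{t-1}\tag{1}$$

and shows that its solution is the iid sequence $y_t^*=\bar Q(U_t)$, where $\bar Q=\mathbb E[Q_t]$. The law $\mu$ of $y_t^*$ is the Wasserstein barycenter of the conditional laws. Since $y_t^*=\mathbb E[x_t\mid U_t]$,

$$\operatorname{Cov}(x_t,y_t^*)=\operatorname{Var}y_t^*,\qquad V=\operatorname{Var}x_t-\operatorname{Var}y_t^*.\tag{2}$$

It is tempting to read $V$ as the price of removing the serial dependence of $x$. But an iid sequence need only be independent of *its own* past. The constraint in (1) asks for more, and this can be expensive.

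For example, let $x_t=\epsilon_t+\epsilon_{t-1}$ with standard Gaussian noise. Then $y_t^*=\epsilon_t$ and $V=1$. The all-pass recursion

$$w_t=\tfrac12\epsilon_t+\epsilon_{t-1}-\tfrac12w_{t-1}$$

also produces an iid standard Gaussian sequence in real time, and $\mathbb E[x_tw_t]=5/4$. The iid sequence $\frac54w_t$ therefore has error only $7/16$.

### 1.2 The online formulation

**Definition 1.** A *whitening* of $x$ is a square-integrable iid sequence $y$ that is jointly stationary with $x$, possibly on a larger probability space. Its cost is $\mathbb E[(x_t-y_t)^2]$. It is *online* if there is a random element $\xi$, independent of $x$, such that each $y_t$ is $\mathcal F_t\vee\sigma(\xi)$-measurable.

We write $V_{\rm off}$, $V_{\rm on}$ and $V_{\rm on}^\mu$ for the infimum of the cost over all whitenings, over online whitenings, and over online whitenings with marginal $\mu$. Thus

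$$V_{\rm off}\le V_{\rm on}\le V_{\rm on}^\mu\le V.$$

If the past of $y$ determines the past of $x$, then $y$ is feasible in (1). A whitening can therefore beat $y^*$ only by withholding information. Our questions are when withholding information helps, and how much of the gap between $V$ and $V_{\rm off}$ it can close.

### 1.3 Outline of the paper

Section 2 answers the first question. Theorem 4 is a general criterion, which we make explicit for Markov chains, linear processes and GARCH. Section 3 answers the second, first for Gaussian processes (Theorem 10) and then for bounded ones (Theorem 12). Section 4 discusses related work. The proof of Theorem 4 is in Appendix A.

## 2 Optimality of the barycentric innovation

### 2.1 A criterion in terms of forged paths

As in [1], we summarize the past by a recurrent state. The following is assumed throughout Section 2.

**Assumption A.**

1. There is a state $h_t$, a fixed measurable function of $(x_{t-1},x_{t-2},\dots)$ with values in a Polish space, such that $h_{t+1}=G(x_t,h_t)$ with $G$ continuous.
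2. The law of $x_t$ given $\mathcal F_{t-1}$ is $P_{h_t}$. Each $P_h$ is atomless with support $\mathbb R$, and $h\mapsto P_h$ is continuous in $W_2$.
3. $x_t$ is measurable with respect to $\sigma(y_s^*:s\le t)$.

Write $\pi$ for the law of $h_t$ and $Q_h$ for the quantile function of $P_h$. By dominated and monotone convergence, $\bar Q$ is an increasing homeomorphism of $(0,1)$ onto $\mathbb R$. Its inverse $F$ is the cdf of $\mu$. Define the sampler, the transport map and the centered potential by

$$S_h=Q_h\circ F,\qquad T_h=S_h^{-1},\qquad \phi_h'=S_h,\qquad \int\phi_h\,d\mu=0.$$

All three are jointly continuous in $h$ and their argument. Indeed, $h\mapsto S_h$ is continuous in $L^2(\mu)$, and for increasing homeomorphisms this gives locally uniform convergence of the maps and their inverses. The normalizing constant of $\phi_h$ is handled by the bound $|\phi_h(y)-\phi_h(0)|\le|y|(|S_h(y)|+|S_h(0)|)$. Since monotonicity bounds $|S_h(0)|$ by a multiple of $\|S_h\|_{L^2(\mu)}$, we also get

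$$\int|\phi_h|\,d\mu\le M\|S_h\|_{L^2(\mu)},\qquad M=M(\mu).\tag{3}$$

Let $\mathbb E^h$ refer to the process started from $h_1=h$, so that $x_t=S_{h_t}(y_t^*)$ with $y_t^*$ iid of law $\mu$. We only consider initial states for which $\mathbb E^h[x_t^2]<\infty$ for all $t\ge1$. These have full $\pi$-measure.

**Definition 2.** A *forgery* of length $N$ is a sequence of bounded Borel functions $w_t=w_t(y_1^*,\dots,y_t^*)$, $1\le t\le N$. Feeding it to the sampler gives the *forged path*

$$h_1'=h,\qquad x_t'=S_{h_t'}(w_t),\qquad h_{t+1}'=G(x_t',h_t').$$

Its *gain* is

$$\Gamma(h,w)=\sum_{t=1}^N\gamma_t,\qquad \gamma_t=\mathbb E^h\big[x_tw_t-\phi_{h_t'}(w_t)-x_ty_t^*\big].$$

No constraint is placed on the law of $w$. The term $\phi_{h_t'}(w_t)$ acts as a Lagrange multiplier: it has mean zero when $w$ is iid with law $\mu$. For fixed $h$ the map $w\mapsto x'$ is a triangular homeomorphism of $\mathbb R^N$, so we may specify a forgery by giving any bounded adapted path $x'$.

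To compute gains we use the nonnegative quantities

$$B_h(a,b)=\int_b^a\big(T_h(s)-T_h(b)\big)\,ds,\qquad D(h,h')=\int B_{h'}\big(S_h(y),S_{h'}(y)\big)\,\mu(dy).$$

Put $B_t=B_{h_t'}(x_t,x_t')$ and $D_t=D(h_t,h_t')$. The first measures how much the observation has been altered, and the second how much its forecast has moved. Notice that $D_1=0$. We write $[a]_R$ for the projection of $a$ onto $[-R,R]$.

**Lemma 3.** (a) $\gamma_t+\mathbb E^h[B_t]=\mathbb E^h[D_t]$ in $[0,\infty]$.

(b) If $x_1',\dots,x_{t-1}'$ are fixed and $x_t'=[x_t]_R$, then $\gamma_t\uparrow\mathbb E^h[D_t]$ as $R\to\infty$.

*Proof.* If $\phi_h^*$ is the convex conjugate, then $B_h(a,S_h(y))=\phi_h^*(a)+\phi_h(y)-ay$. Hence

$$x_tw_t-\phi_{h_t'}(w_t)-x_ty_t^*+\phi_{h_t'}(y_t^*)=B_{h_t'}\big(x_t,S_{h_t'}(y_t^*)\big)-B_t.$$

The left side is integrable, since $h_t'$ stays in a compact set. Because $y_t^*$ is independent of $(h_t,h_t')$, the left side has mean $\gamma_t$ and the first term on the right has mean $\mathbb E^h[D_t]$. This proves (a). Part (b) is monotone convergence, since $B_h(a,[a]_R)\downarrow0$. ∎

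We call $x$ a *location-scale* process if $x_t=m(h_t)+\sigma(h_t)\epsilon_t$, with $m$ and $\sigma>0$ continuous and $\epsilon_t$ a standardized noise independent of $\mathcal F_{t-1}$. In that case $y_t^*=\bar m+\bar\sigma\epsilon_t$, where bars denote stationary means. With primes denoting values along the forged path,

$$B_t=\frac{\bar\sigma}{2}\,\frac{(x_t-x_t')^2}{\sigma_t'},\qquad D_t=\frac{\bar\sigma}{2}\,\frac{(m_t-m_t')^2+(\sigma_t-\sigma_t')^2}{\sigma_t'}.\tag{4}$$

Both are integrable, so $\Gamma=\sum_t\mathbb E^h[D_t-B_t]$.

**Theorem 4 (Criterion for online optimality).** The following are equivalent:

(a) $V_{\rm on}^\mu=V$.

(b) For $\pi$-almost every $h$, every forgery has $\Gamma(h,w)\le0$.

For a location-scale process they are also equivalent to

(c) $V_{\rm on}=V$.

*Proof.* See Appendix A. ∎

The main work is to turn a profitable forgery, which is far from iid, into an exactly iid sequence. We use the forgery with small probability $p$ and then repair the law. The gain is of order $p$, while the repair costs $o(p)$.

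### 2.2 The Markov case

**Theorem 5.** Suppose $h_t=x_{t-1}$. Then $V_{\rm on}^\mu=V$ if and only if

$$D(b,b')\le B_a(b,b')\qquad\text{for all }a,b,b'\in\mathbb R.\tag{5}$$

*Proof.* Under (5), every forgery has $D_{t+1}\le B_t$. Starting from $D_1=0$, Lemma 3(a) shows inductively that all these variables are integrable. Hence $\Gamma\le-\mathbb E^h[B_N]\le0$.

Suppose (5) fails at $(a_0,b_0,b')$. The function $B$ is continuous, and $D$ is lower semicontinuous by Fatou's lemma. So there are bounded open intervals $I\ni a_0$, $J\ni b_0$ and $\delta>0$ with $D(b,b')\ge B_a(b,b')+\delta$ for $(a,b)\in I\times J$.

Start from $a\in I$. Let $x_1'=b'$ if $x_1\in J$ and $x_1'=[x_1]_R$ otherwise, and let $x_2'=[x_2]_{R'}$. By Lemma 3,

$$\lim_{R'\to\infty}\Gamma=\mathbb E^a[D_2]-\mathbb E^a[B_1]\ge\delta P_a(J)-\mathbb E^a\big[B_a(x_1,[x_1]_R)\big].$$

The last term tends to zero as $R\to\infty$, by Lemma 3 with $t=1$. Both $P_a$ and $\pi$ have full support, so condition (b) of Theorem 4 fails. ∎

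Substituting (4) in (5) gives the first explicit answer.

**Corollary 6.** If $x_t=m(x_{t-1})+\epsilon_t$ satisfies Assumption A with $h_t=x_{t-1}$, then $V_{\rm on}=V$ if and only if $m$ is 1-Lipschitz.

### 2.3 Some well-known processes

In this subsection $\epsilon_t$ is any standardized iid noise that is atomless with support $\mathbb R$.

**Theorem 7.** Let $a(z)=\sum_{j\ge1}a_jz^j$ have real, absolutely summable coefficients, with $a(z)\ne1$ for $|z|\le1$. Let $x$ be the causal stationary solution of $x_t=\sum_ja_jx_{t-j}+\epsilon_t$. Then

$$V_{\rm on}=V\iff\max_{|z|=1}|a(z)|\le1.$$

*Proof.* Assumption A holds with state $h_t(j)=\sum_{i\ge1}a_{i+j}x_{t-i}$, $j\ge0$, in the product topology. Here $G(x,h)(j)=a_{j+1}x+h(j+1)$ and $m(h)=h(0)$.

Let $A_N$ be the strictly lower triangular $N\times N$ matrix with entries $a_{t-s}$. By (4),

$$2\Gamma=\mathbb E^h\big[\,|A_N(x'-x)|^2-|x'-x|^2\,\big].$$

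The norms of these Toeplitz sections increase to $\max_{|z|=1}|a(z)|$. If this is at most one, then $\Gamma\le0$. Otherwise choose $N$ and $d\in\mathbb R^N$ with $|A_Nd|>|d|$, and take $x_t'=[x_t+d_t]_R$. As $R\to\infty$, $2\Gamma\to|A_Nd|^2-|d|^2>0$ from every initial state. ∎

**Observation 8.** The Kalman system of [1] has $a(z)=k\alpha z/(1-(1-k)\alpha z)$ with $0<k<1$ and $|\alpha|<1$. Thus $\sum|a_j|<1$, and its innovation is always optimal. The same holds for every stationary AR(1) process.

For an invertible MA(1) process $x_t=\epsilon_t+\theta\epsilon_{t-1}$ we have $a(z)=\theta z/(1+\theta z)$, and the condition is $|\theta|\le1/2$. Since $\|A_N\|\le\sum_{1\le j<N}|\theta|^j$, the shortest profitable forgery becomes arbitrarily long as $\theta\downarrow1/2$. No bound on the length can therefore be imposed in Theorem 4.

For GARCH the weights $1/\sigma_t'$ in (4) depend on the forgery, and they determine the threshold.

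**Theorem 9.** Let $x_t=\sigma_t\epsilon_t$ and $\sigma_{t+1}^2=\omega+\alpha x_t^2+\beta\sigma_t^2$, with $\omega,\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1$. Then

$$V_{\rm on}=V\iff(\alpha+\beta)^2\le\beta.$$

*Proof.* Assumption A holds with $h_t=\sigma_t^2\in(0,\infty)$. Write $\rho=\alpha+\beta$.

Suppose $\rho\le\sqrt\beta$. Since $\sigma_{t+1}$ is the Euclidean norm of $(\sqrt\omega,\sqrt\alpha\,x_t,\sqrt\beta\,\sigma_t)$, the triangle inequality gives

$$(\sigma_{t+1}-\sigma_{t+1}')^2\le\alpha(x_t-x_t')^2+\beta(\sigma_t-\sigma_t')^2.$$

Also $\sigma_{t+1}'\ge\sqrt\beta\,\sigma_t'$. By (4), $\sqrt\beta\,D_{t+1}\le\alpha B_t+\beta D_t$. Summing and using $D_1=0$,

$$\alpha\sum_{t=1}^ND_t\le(\sqrt\beta-\beta)\sum_{t=1}^ND_t\le\alpha\sum_{t=1}^NB_t.$$

Hence $\Gamma\le0$.

Suppose $\rho>\sqrt\beta$, and fix $n\ge1$ with $\rho^n(1-\sqrt\rho)>2\beta^{n/2}$. Start from $\sigma_1=s$, report $n$ zero returns, and then report the truth:

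$$x_1'=\dots=x_n'=0,\qquad x_{n+1}'=[x_{n+1}]_R.$$

The forged volatilities are deterministic. For $t\le n$, (4) gives $2\gamma_t/\bar\sigma=\sigma_t'-2\mathbb E^h[\sigma_t]$. Applying Lemma 3(b) to the last step,

$$\lim_{R\to\infty}\frac{2\Gamma}{\bar\sigma}\ge\frac{\mathbb E^h[\sigma_{n+1}^2]}{\sigma_{n+1}'}-2\sum_{t=1}^{n+1}\mathbb E^h[\sigma_t].$$

With $c=\omega/(1-\rho)$ we have $\rho^{t-1}s^2\le\mathbb E^h[\sigma_t^2]\le\rho^{t-1}s^2+c$ and $(\sigma_{n+1}')^2\le\beta^ns^2+c$. The right side is therefore at least

$$\frac{\rho^ns^2}{\sqrt{\beta^ns^2+c}}-\frac{2s}{1-\sqrt\rho}-2(n+1)\sqrt c.$$

By the choice of $n$ this is positive for all large $s$. The stationary volatility is unbounded, because $\alpha>0$ and the noise has full support. So condition (b) of Theorem 4 fails. ∎

In particular, the barycentric innovation of an ARCH(1) process is never optimal. Nor is it optimal for the parameters $\alpha=0.18$, $\beta=0.75$ used in [1], since $0.93^2>0.75$. In these cases a closer iid sequence is obtained by occasionally treating a turbulent stretch as if it were calm.

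## 3 The value of knowing the future

We now drop Assumption A and compare $V_{\rm on}$ with $V_{\rm off}$.

### 3.1 A motivating example: Gaussian processes

Let $x_t=\sum_{j\ge0}c_j\epsilon_{t-j}$, $c_0>0$, be the Wold representation of a centered, purely nondeterministic Gaussian process, and let $C(z)=\sum_jc_jz^j$. Integrals and norms refer to normalized Lebesgue measure on the unit circle. Here $y_t^*=c_0\epsilon_t$ and $V=\|C\|_2^2-c_0^2$. Define

$$\Lambda=\sup\Big\{\sum_{j\ge0}c_jb_j\ :\ b(z)=\sum_{j\ge0}b_jz^j,\ b_j\in\mathbb R,\ \sup_{|z|<1}|b(z)|\le1\Big\}.$$

The formula for $V_{\rm off}$ below follows from [5]. We include it because the same argument gives both values.

**Theorem 10.** (a) $V_{\rm on}=\|C\|_2^2-\Lambda^2$ and $V_{\rm off}=\|C\|_2^2-\|C\|_1^2$.

(b) $V_{\rm on}\le\frac72V_{\rm off}$.

*Proof.* (a) It suffices to consider centered whitenings $y$ with standard deviation $s>0$. Put $b_j=\mathbb E[y_t\epsilon_{t-j}]/s$ for $j\in\mathbb Z$. For finitely supported $\lambda$, the projection of $s^{-1}\sum_k\lambda_ky_{-k}$ onto the closed span of the $\epsilon_t$ has coefficients $\lambda*b$. Hence $\|\lambda*b\|_2\le\|\lambda\|_2$, which means that $b(z)=\sum_jb_jz^j$ satisfies $|b|\le1$ almost everywhere on the circle. If $y$ is online, then $b_j=0$ for $j<0$. The cost is

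$$\|C\|_2^2-2s\sum_{j\ge0}c_jb_j+s^2.\tag{6}$$

Conversely, given such a $b$, let $\xi$ be an independent centered Gaussian process with spectral density $1-|b|^2$. Then $y_t=s(\sum_jb_j\epsilon_{t-j}+\xi_t)$ is a whitening with cost (6), and it is online if $b_j=0$ for $j<0$. Minimizing over $s$ and $b$ gives both formulas. In the offline case the optimal choice is $b=C/|C|$.

(b) Scale so that $\|C\|_1=1$. Let $u=|C|$ on the circle and let $v$ be its conjugate function. Then

$$\int v^2=\int(u-1)^2=V_{\rm off}.$$

Let $g\in H^2$ have boundary values $u+iv$. Its coefficients are real because $u$ is even. By subharmonicity, $|C|\le\operatorname{Re}g$ in the disc, so $b=C/g$ is admissible in the definition of $\Lambda$. With this $b$ and $s=1$, (6) gives

$$V_{\rm on}\le\int\Big(u^2-\frac{2u^3}{u^2+v^2}+1\Big)=\int(u-1)^2+\int\frac{2uv^2}{u^2+v^2}.$$

It remains to prove the pointwise bound

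$$\frac{2uv^2}{u^2+v^2}\le2v^2+\tfrac12(u-1)^2.$$

This is clear for $u\ge1$. For $0<u<1$, put $r=u^2+v^2$. Then

$$\frac{2uv^2}{r}-2v^2=2u+2u^2-2\Big(\frac{u^3}{r}+r\Big)\le2u(1-\sqrt u)^2\le\tfrac12(1-u)^2,$$

where the last step uses $4u\le(1+\sqrt u)^2$. ∎

For $C(z)=1+z$, the Schwarz–Pick inequality $|b_1|\le1-b_0^2$ gives $\Lambda\le5/4$. The whitening of Section 1.1 is thus optimal among all online whitenings, linear or not.

**Observation 11.** There is no such bound for $V$. Let $C$ be the outer function with modulus $e^{-1/\delta^2}$ on a symmetric set of measure $\delta$ and modulus $1$ elsewhere. Then $c_0=e^{-1/\delta}$. As $\delta\to0$ we have $V\to1$, whereas $V_{\rm off}\le\delta$ and $V_{\rm on}\le\frac72\delta$.

The same happens for the bounded process $\Phi(x_t)$, with $\Phi$ the normal cdf. Since $\Phi$ is 1-Lipschitz, its offline value is at most $\delta$. Its barycentric value is at least

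$$\operatorname{Var}\mathbb E[\Phi(x_t)\mid\mathcal F_{t-1}]\ge\operatorname{Var}\Phi(x_t)-c_0^2\to1/12.$$

### 3.2 The general case

Outside the Gaussian class the ratio $V_{\rm on}/V_{\rm off}$ is unbounded. Nevertheless, a bounded process that can be whitened cheaply with foresight can always be whitened cheaply without it.

**Theorem 12.** Every stationary process with values in $[0,1]$ satisfies

$$V_{\rm on}\le\tfrac32V_{\rm off}^{1/3}.$$

The exponent $1/3$ cannot be increased, whatever the constant, even for Markov chains with atomless transitions.

*Proof.* *Part 1: the bound.* Fix $\delta>V_{\rm off}$ and a whitening $y$ of cost at most $\delta$. Let $g_t$ be independent standard Gaussian noise, let $\tau>0$, and let $\Pi$ be the projection onto $[0,1]$. Put $z_t=\Pi(x_t+\sqrt\tau g_t)$ and let $\nu$ be the law of $\Pi(y_t+\sqrt\tau g_t)$.

The relative entropy between $N(a,\tau I)$ and $N(b,\tau I)$ is $|a-b|^2/2\tau$. Joint convexity and data processing therefore give

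$$\mathrm{KL}\big(\mathrm{Law}(z_1,\dots,z_n)\,\|\,\nu^{\otimes n}\big)\le n\delta/2\tau.$$

Let $\theta_k$ be the expected total variation distance between $\nu$ and the law of $z_0$ given $z_{-k},\dots,z_{-1}$. The chain rule and the inequalities of Pinsker and Jensen give $n^{-1}\sum_{k<n}\theta_k\le\sqrt{\delta/4\tau}$.

Now $\theta_k$ is the total variation distance between $\mathrm{Law}(z_{\le0})$ and $\mathrm{Law}(z_{<0})\otimes\nu$, restricted to the last $k+1$ coordinates. It increases to the unrestricted distance $\theta_\infty$. Hence $\theta_\infty\le\sqrt{\delta/4\tau}$.

At each time, use a fresh uniform variable to draw $w_t$ from a maximal coupling of $\mathrm{Law}(z_t\mid z_{<t})$ with $\nu$, given the value of $z_t$. Conditionally on $z_{<t}$ and the earlier uniform variables, $w_t$ has law $\nu$. So $w$ is an online whitening, and its cost is at most

$$\mathbb E[(x_t-z_t)^2]+P(w_t\ne z_t)\le\tau+\sqrt{\delta/4\tau}.$$

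Take $\tau=\delta^{1/3}$ and let $\delta\downarrow V_{\rm off}$.

*Part 2: sharpness.* For an integer $K\ge1$, put $f(s)=\cos(2\pi Ks)$ and $\rho=(\pi K)^{-2}$. Let the pairs $(s_t,\eta_{t+1})$ be iid, with $s_t$ uniform on $(0,1)$ and

$$P(\eta_{t+1}=\pm1\mid s_t)=\tfrac12\big(1\pm\rho f(s_t)\big).$$

Then $x_t=\eta_t+s_t$ is a Markov chain on $(-1,0)\cup(1,2)$ with atomless transitions, and $f(x_t)=f(s_t)$.

Given $\eta_{t+1}$, the variable $s_t$ has density $1+\rho\eta_{t+1}f$. Therefore

$$s_t'=s_t+\rho\,\eta_{t+1}\frac{\sin(2\pi Ks_t)}{2\pi K}$$

is uniform and independent of $\eta_{t+1}$. It follows that $\eta_t+s_t'$ is a whitening, and $V_{\rm off}\le\rho^3/8$.

Now let $y$ be an online whitening of cost $e$. Put $\hat\eta_t=1$ if $y_t>1/2$ and $\hat\eta_t=-1$ otherwise. A wrong sign requires $|x_t-y_t|\ge1/2$, so $\mathbb E|\hat\eta_t-\eta_t|\le8e$, and in particular $|\mathbb E\hat\eta_t|\le8e$. Since $\hat\eta_1$ is independent of $y_0$,

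$$\mathbb E[\eta_1f(y_0)]\le16e.$$

On the other hand, $y$ is online and $f$ is $2\pi K$-Lipschitz, so

$$\mathbb E[\eta_1f(y_0)]=\rho\,\mathbb E[f(x_0)f(y_0)]\ge\rho\Big(\tfrac12-2\sqrt{e/\rho}\Big).$$

These two inequalities force $e\ge\rho/64$. Thus $V_{\rm on}\ge\rho/64$ while $V_{\rm off}\le\rho^3/8$. Rescale to $[0,1]$ and let $K\to\infty$. ∎

## 4 Conclusion, future work and connections to existing literature

For the standard location-scale models, the barycentric innovation is the nearest online iid process exactly when forecasts do not amplify alterations of the data, in the weighted sense of (4). When they do, $V$ can greatly overstate the price of whitening. The online value, in contrast, is controlled by the offline one.

Several questions remain open. We do not know the best constant in Theorem 10, or the value of $V_{\rm on}$ for GARCH beyond the threshold. Outside the location-scale class we have not decided whether $V_{\rm on}^\mu=V$ implies $V_{\rm on}=V$. We have also treated only scalar processes.

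Online whitening is a stationary causal transport problem in the sense of Lassalle [8], and $y^*$ is its Knothe–Rosenblatt candidate. The closest earlier result is due to Backhoff, Beiglböck, Lin and Zalashko [2, Theorem 2.9]. They prove that this candidate is causally optimal for separable convex costs when the *source* has independent coordinates. They also show by example that causal and bicausal values can otherwise differ, and they give duality and dynamic programming principles. In our problem the *target* has independent coordinates, and Theorems 4–9 determine when optimality holds. The results of Rüschendorf [13] and the Gaussian formulas of Gunasingam and Wong [6] concern bicausal couplings, which for an iid target already impose the constraint in (1).

The offline problem belongs to the theory of the $\bar\rho$-distance of Gray, Neuhoff and Shields [5]. The quantity $\Lambda$ is the value of a classical extremal problem in Hardy spaces [4, Chapter 8]. Dividing by an analytic function with prescribed real part, as in Theorem 10(b), is a device from interpolation theory [7]. The upper bound in Theorem 12 combines the familiar entropy estimate for Gaussian smoothing (see [3]) with Marton's sequential coupling [9]. Finally, pricing false reports by a convex potential, and studying reports that are statistically undetectable, are ideas from mechanism design [10, 11].

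## Appendix A: Deferred proofs

### A.1 Proof of Theorem 4: sufficiency

Assume (b). Take $\tilde h\sim\pi$ independent of everything else, and generate $\tilde x_1,\tilde x_2,\dots$ from $\tilde h$ using the original innovations $y_1^*,y_2^*,\dots$. The vectors $(\tilde x_t,y_1^*,\dots,y_t^*)$ and $(x_t,y_1^*,\dots,y_t^*)$ have the same law. By Assumption A(3), stationarity and martingale convergence,

$$\|x_t-\tilde x_t\|_2\le2\big\|x_t-\mathbb E[x_t\mid y_1^*,\dots,y_t^*]\big\|_2\longrightarrow0.\tag{7}$$

Let $w$ be a bounded online whitening with marginal $\nu$. Once $\mathcal F_0$ and $\xi$ are fixed, $(w_1,\dots,w_N)$ is a forgery, and $y_1^*,\dots,y_N^*$ are still iid with law $\mu$. Apply (b) with initial state $\tilde h=h$ and average over $\mathcal F_0$ and $\xi$. For $\pi$-almost every $h$,

$$\sum_{t=1}^N\mathbb E[\tilde x_tw_t\mid\tilde h=h]\le\sum_{t=1}^N\mathbb E^h[x_ty_t^*]+\int\Psi_h\,d\nu^{\otimes N},\tag{8}$$

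where $\Psi_h(w_1,\dots,w_N)=\sum_t\phi_{h_t'}(w_t)$. Under $\mu^{\otimes N}$ the forged path has the law of the true one. By (3), $\Psi_h$ is then integrable with mean zero.

To prove (a), let $y$ be an online whitening with marginal $\mu$. Whenever $|y_t|>R$, replace $y_t$ by an independent draw from $\nu_R=\mu(\,\cdot\mid[-R,R])$. This gives a bounded online whitening with marginal $\nu_R$, which converges to $y$ in $L^2$ as $R\to\infty$. By dominated convergence, $\int\Psi_h\,d\nu_R^{\otimes N}\to0$. Pass to the limit in (8) and integrate over $h$ to get

$$\sum_{t=1}^N\mathbb E[\tilde x_ty_t]\le N\,\mathbb E[x_0y_0^*].$$

Dividing by $N$ and using (7) gives $\mathbb E[x_0y_0]\le\mathbb E[x_0y_0^*]$. Since $y_0$ and $y_0^*$ have the same law, the cost of $y$ is at least $V$.

To prove (c), notice that in a location-scale model each $\phi_h$ is a quadratic polynomial. The last term of (8) therefore vanishes whenever $\nu$ has the same mean and variance as $\mu$. For such $w$, the same passage to the limit in $N$, together with (2), gives $\operatorname{Cov}(x_0,w_0)\le\operatorname{Var}y_0^*$.

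Apply this to affinely normalized truncations of an arbitrary nonconstant online whitening $y$. We obtain $\operatorname{Cov}(x_0,y_0)\le\operatorname{sd}(y_0)\operatorname{sd}(y_0^*)$, which also holds for constant $y$. Hence

$$\mathbb E[(x_0-y_0)^2]\ge\operatorname{Var}x_0-2\operatorname{sd}(y_0)\operatorname{sd}(y_0^*)+\operatorname{Var}y_0\ge V.$$

Finally, (c) always implies (a). ∎

### A.2 A lemma on quantile functions

For $0<\kappa\le1/2$ and $\hat u=\min(u,1-u)$, write $O_\kappa Q(u)=Q(u+\kappa\hat u)-Q(u-\kappa\hat u)$.

**Lemma 13.** Let $Q\in L^2(0,1)$ be continuous and nondecreasing. Then $\|O_\kappa Q\|_2^2\le M_0\kappa\|Q\|_2^2$ for an absolute constant $M_0$, and $\|O_\kappa Q\|_2^2=o(\kappa)$ as $\kappa\to0$.

*Proof.* By symmetry it suffices to integrate over $u\le1/2$. Consider those $u\le1/2$ for which two given points $a,b$ both lie in $[(1-\kappa)u,(1+\kappa)u]$. This set has length at most $3\kappa\min(a,b)$, and it is empty unless $a,b\le3/4$ and $|a-b|\le\kappa$. By Fubini's theorem,

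$$\int_0^{1/2}(O_\kappa Q)^2\,du\le3\kappa\iint_{(0,3/4]^2}\min(a,b)\,\mathbf 1_{\{|a-b|\le\kappa\}}\,dQ(a)\,dQ(b).$$

Without the indicator, the double integral equals $\int_0^{3/4}(Q(3/4)-Q(u))^2\,du$. This is at most a constant times $\|Q\|_2^2$, since monotonicity gives $|Q(3/4)|\le2\|Q\|_2$. As $Q$ is continuous, the diagonal is null for $dQ\otimes dQ$, and dominated convergence gives the second claim. ∎

### A.3 Proof of Theorem 4: necessity

Suppose (b) fails. We construct an online whitening with marginal $\mu$ and cost below $V$.

*Step 1: one forgery with bounded density.* By separability of $L^1$, there is a countable family of forgeries such that every forgery is a uniformly bounded, almost sure limit of members of the same length. For fixed $h$, the gain is continuous along such limits. Hence a single forgery, of some length $N$, has positive gain on a set of positive $\pi$-measure.

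Using fresh randomness, replace each of its entries by a draw from $\mu$ conditioned on the interval $[j/n,(j+1)/n)$ containing that entry. This moves each entry by at most $1/n$, so the gain converges as $n\to\infty$ for each $h$. For a suitable $n$ we obtain a bounded randomized forgery $w$ and, by inner regularity, a compact set $A$ with

$$\gamma:=\int_A\Gamma(h,w)\,\pi(dh)>0.$$

Only finitely many intervals are used, and each has positive $\mu$-measure. The law of $w$ therefore has a density with respect to $\mu^{\otimes N}$ bounded by some $L$. Notice that $w$ is independent of $h_1$.

*Step 2: rare use and exact repair.* Toss an independent coin with probability $p$ of heads. Let $v=w$ on heads and $v=(y_1^*,\dots,y_N^*)$ on tails. The density of $v$, and that of each initial segment, lies in $[1-p,1+Lp]$.

The law of $v_t$ given $v_1,\dots,v_{t-1}$ thus has a $\mu$-density in $[1-\kappa,1+\kappa]$, where $\kappa=(L+1)p/(1-p)$. We take $p$ small enough that $\kappa\le1/2$. The corresponding conditional cdf $F_t$ satisfies

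$$|F_t-F|\le\kappa\min(F,1-F).\tag{9}$$

Define $y_t=\bar Q(F_t(v_t))$. Then $y_t$ has law $\mu$ and is independent of $(h_1,v_1,\dots,v_{t-1})$. In particular, $(y_1,\dots,y_N)$ has law exactly $\mu^{\otimes N}$.

*Step 3: the net gain.* Let $h_1\sim\pi$, write $\mathbf 1_A$ for the indicator of $\{h_1\in A\}$, and let $h_t'$ be the state obtained by feeding $v$ to the sampler. The variable $\mathbf 1_A\|S_{h_t'}\|_{L^2(\mu)}$ is bounded on heads and integrable on tails. By (3) and Step 2, $\mathbb E[\mathbf 1_A\phi_{h_t'}(y_t)]=0$. Therefore

$$\Delta:=\mathbb E\Big[\mathbf 1_A\sum_{t=1}^Nx_t(y_t-y_t^*)\Big]=\mathbb E\Big[\mathbf 1_A\sum_{t=1}^N\big(x_ty_t-\phi_{h_t'}(y_t)-x_ty_t^*\big)\Big].$$

We split the last expectation according to the coin.

On heads, (9) and the boundedness of $w$ show that $y_t\to w_t$ uniformly as $p\to0$. The states $h_t'$ stay in a compact set. The contribution is $p(\gamma+o(1))$.

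On tails, $h_t'=h_t$ and $F(v_t)=U_t$. We may add $\phi_{h_t}(y_t^*)$ to each summand, since it has mean zero given $h_1$ and the coin. Convexity of $\phi_{h_t}$, the identity $x_t=S_{h_t}(y_t^*)$ and (9) give

$$\begin{aligned}x_t(y_t-y_t^*)-\phi_{h_t}(y_t)+\phi_{h_t}(y_t^*)&\ge-\big(S_{h_t}(y_t)-S_{h_t}(y_t^*)\big)(y_t-y_t^*)\\&\ge-O_\kappa Q_{h_t}(U_t)\;O_\kappa\bar Q(U_t).\end{aligned}$$

Now $U_t$ is independent of $h_t$, and $\mathbb E\|Q_{h_t}\|_2^2=\mathbb E[x_t^2]$. By Cauchy–Schwarz and Lemma 13, the expectation of the last product is at most

$$\sqrt{M_0\kappa\,\mathbb E[x_t^2]}\;\|O_\kappa\bar Q\|_2=o(\kappa)=o(p).$$

Thus $\Delta\ge p\gamma-o(p)$, and we fix $p$ so small that $\Delta>0$.

*Step 4: concatenation.* Divide $\mathbb Z$ into blocks of length $N$, with an independent uniform offset. On a block whose initial state lies in $A$, use the rule of Step 2 with fresh randomness. On the other blocks output $y^*$.

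The choice of rule depends only on the past. Under either rule, the output has law $\mu^{\otimes N}$ conditionally on the offset and on everything before the block. The resulting sequence is therefore iid with law $\mu$. It is online, and the random offset makes it jointly stationary with $x$. Its cost is $V-2\Delta/N<V$, so (a) fails. ∎

## Bibliography

[1] J. I. Almarza. *Recurrent Barycenter Encoder: Prediction, Simulation and Applications to Time Series Analysis.* PhD thesis, New York University, 2026. arXiv:2610.15027.

[2] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. *SIAM J. Optim.* 27 (2017). arXiv:1606.04062.

[3] S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80 (2001).

[4] P. Duren. *Theory of $H^p$ Spaces.* Academic Press, 1970.

[5] R. Gray, D. Neuhoff and P. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3 (1975).

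[6] M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between Gaussian processes in discrete time. *Electron. Commun. Probab.* 30 (2025).

[7] S. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13 (1999).

[8] R. Lassalle. Causal transport plans and their Monge–Kantorovich problems. *Stoch. Anal. Appl.* 36 (2018).

[9] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996).

[10] J. Renault, E. Solan and N. Vieille. Dynamic sender–receiver games. *J. Econom. Theory* 148 (2013).

[11] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16 (1987).

[12] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23 (1952).

[13] L. Rüschendorf. The Wasserstein distance and approximation theorems. *Z. Wahrsch. Verw. Gebiete* 70 (1985).
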